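# BIAS REDUCTION THROUGH SERIAL CORRELATION IN SEMI-PARAMETRIC MODELLING OF LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

## Summary

We study estimation of $\beta$ in the regression $x'\beta+\mu(t)$ from $n$ independent units, each seen at a fixed number of random times, when the covariate has mean $g(t)$ given those times. Let $\mu$ and $g$ have Hölder smoothness $a$ and $b$, and let the dependence among a unit's visit times have smoothness $c>0$. Partial-residual estimators with bandwidth $h$ have leading bias of order $h^{a+b}$. We reduce this to $h^{a+b+c}$, keeping variance of order $1/n$, by also adjusting the diagonal of the weight matrix. The method needs a non-singularity condition, which a scalar covariate with non-zero serial correlation satisfies. If $c>1/2$, it is then root-$n$ consistent uniformly over all $\mu$ and $g$ obeying a fixed bound, with no smoothness at all. For a Gaussian model with a scalar covariate and $a,b,c>0$, we prove matching bounds over all estimators. When the covariate is serially correlated, root-$n$ estimation is possible exactly when $a+b+c\ge1/2$, and the least bias compatible with it is of order $n^{-(a+b+c)}$. We also find the exact price in variance of any bias of smaller order than $n^{-(a+b)}$.

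*Key words:* Bias; efficiency; instrumental variable; longitudinal data; minimax bound; semi-parametric regression; serial correlation.

## 1. Introduction

In a longitudinal study, a response and some explanatory variables are recorded at several visits to each of many units. A common aim is to estimate the linear effect $\beta$ of the explanatory variables without specifying the time trend $\mu$. If these variables have a trend $g$ of their own, errors in removing the two trends combine to bias the estimate of $\beta$.

Moyeed & Diggle (1994) analysed this bias for functions with $\nu$ derivatives and bandwidth $h$. The estimator of Zeger & Diggle (1994) has bias $O(h^\nu)$. The main result of Moyeed & Diggle, their Theorem 3, is that the partial-residual method of Speckman (1988) reduces the leading term to $O(h^{2\nu})$. They obtained its variance for $\nu=2$ and $nh^2\to\infty$.

Later work on longitudinal data has concentrated on the variance. Lin & Carroll (2001) derived the information bound under a more general covariate model than ours. It was attained by Wang *et al.* (2005), Huang *et al.* (2007) and Cheng *et al.* (2014), the last assuming that $\mu$ and a least favourable direction each have smoothness above $1/2$. Emmenegger & Bühlmann (2023) and Young & Shah (2024a) allow general estimators of the trends, provided that the product of two estimation errors is $o(n^{-1/2})$.

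For independent observations, with $\mu$ and $g$ of smoothness $a$ and $b$, Donald & Newey (1994) obtained root-$n$ estimation when $a+b>1/2$. Robins *et al.* (2009) showed this threshold to be sharp for a closely related covariance functional. Mackey *et al.* (2018) and Jin *et al.* (2025) improve on the product of two errors when the covariate noise is non-Gaussian and independent of $t$, and they identify Gaussian noise as a barrier. Escanciano & Terschuur (2026) study the variance cost of second-order corrections.

Here we show that repeated measurement removes this barrier, even for Gaussian noise, if the covariate is serially correlated. The parts of $\mu$ and $g$ missed by a smoother act like measurement errors that are nearly uncorrelated between visits. The covariate at other visits can therefore serve as an instrument, as in the treatment of measurement error in panel data by Griliches & Hausman (1986). The smoothness $c$ of the visit design then adds to $a+b$. When $a=b=c=\nu$, the sequence $h^\nu,h^{2\nu}$ continues to $h^{3\nu}$. To our knowledge this rate, and the accompanying lower bounds for a Gaussian model with a scalar covariate, are new.

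Section 2 sets out the model and Section 3 constructs the estimators. Section 4 contains the theorems and a worked example, and Section 5 records their limitations. All proofs are in the Appendix.

## 2. The Model

There are $n$ independent, identically distributed units with $m\ge2$ visits each. At visit $j$ to unit $i$ we observe a time $t_{ij}\in[0,1]$, a $p$-vector $x_{ij}$ and a response $y_{ij}$, where

$$y_{ij}=x_{ij}'\beta+\mu(t_{ij})+\epsilon_{ij},\qquad x_{ij}=g(t_{ij})+\eta_{ij}.\tag{1}$$

Collect the values for unit $i$ into $m$-vectors $T_i,y_i,\epsilon_i$ and $m\times p$ matrices $X_i,\eta_i$. We assume that

$$\mathrm E(\eta_i\mid T_i)=0,\qquad \mathrm E(\epsilon_i\mid T_i,X_i)=0.\tag{2}$$

The visits of each unit are listed in random order. Thus the joint density $f$ of $T_i$ is symmetric and the $t_{ij}$ have a common density $f_1$. Write $\mathcal X$ for the set of all times and covariates. We drop the suffix $i$ when it is not needed.

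Moyeed & Diggle take the $\eta_{ij}$ to be independent, and they examine by simulation a covariate that is constant within units. Model (1)–(2) allows both cases and any serial correlation between them.

## 3. Semi-parametric Regression

### 3.1. Estimation of $\beta$ from Partial Residuals

Let a tilde denote residuals from smoothing against time, and let $V$ be the covariance matrix of the errors. The modified estimator of Moyeed & Diggle is $(\tilde X'V^{-1}\tilde X)^{-1}\tilde X'V^{-1}\tilde y$. With a general $m\times m$ weight matrix $W=W(T)$, the leading bias of such an estimator is governed by the mean of

$$\sum_{j,k}W_{jk}\,\tilde g(t_j)\,\tilde\mu(t_k).\tag{3}$$

Each term is of order $h^{a+b}$. When $j\ne k$, the two residual functions oscillate in different variables, so averaging over a smooth design produces further cancellation. When $j=k$ it does not. This suggests removing the time trend from the diagonal of $W$ as well.

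### 3.2. Modified Estimator

Divide $[0,1]$ into $1/h$ equal bins. A *piecewise polynomial* will mean a function that is a polynomial of degree below $\nu$ on each bin. Take $n$ to be a multiple of 4, and split the units into four equal folds arranged in a cycle.

Let $v$ be any variable recorded at each visit. For $k=1,2,3$, let $\mathcal F$ be the fold $k$ places after the one containing unit $i$. Fit a piecewise polynomial by least squares to the points

$$(t_{lj},v_{lj}),\qquad l\in\mathcal F\cup\{i\},$$

and let $v^{[k]}_{ij}$ be the residual at unit $i$. It is unique even if the fitted coefficients are not. Using separate folds for separate nuisance functions follows Newey & Robins (2018). Including the target point in the fit is familiar from Forster & Warmuth (2002), and here it yields an exact orthogonality property.

Put $d_{ij}=W_{jj}(T_i)$, and let $\tilde W_i$ be $W(T_i)$ with each diagonal entry $d_{ij}$ replaced by $d_{ij}^{[3]}$. Define

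$$S(u,v)=\frac1n\sum_{i=1}^n u_i^{[1]\prime}\,\tilde W_i\,v_i^{[2]},\qquad D=S(x,x),\qquad \hat\beta_3=D^{-1}S(x,y).\tag{4}$$

We write $\hat\beta_2$ for the same estimator with $\tilde W_i=W(T_i)$ left unadjusted. It is a split-sample version of the Moyeed–Diggle estimator. Either estimator is set to zero if $D$ is singular. Otherwise

$$\hat\beta-\beta=D^{-1}\{S(x,\mu)+S(x,\epsilon)\}.\tag{5}$$

## 4. Asymptotic Behaviour

### 4.1. Assumptions

For $s>0$, let $\mathcal H^s(R)$ consist of the functions on a unit cube whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $R$, those of highest order being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $R$. Let $\mathcal H^0(R)$ consist of all measurable functions bounded by $R$. Our conditions are as follows.

(a) $1/R\le f_1\le R$, and the entries of $W$ are bounded by $R$.

(b) $\mathrm E(|\eta_{ij}|^4\mid T_i)\le R$ and $\mathrm E(\epsilon_{ij}^4\mid T_i,X_i)\le R$.

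(c) $\mu\in\mathcal H^a(R)$ and each component of $g$ is in $\mathcal H^b(R)$, where $0\le a,b\le\nu$.

(d) $f(T)=q(T)\prod_jf_1(t_j)$, where $q$ and the entries of $W$ are in $\mathcal H^c(R)$ and $0<c\le\nu$.

Conditions (a)–(c) apply to both estimators, and (d) only to $\hat\beta_3$. Put $\bar d_j(t)=\mathrm E(W_{jj}\mid t_j=t)$, and define the following quantities.

| | $s$ | $\varrho$ | $W^\circ$ |
|---|---|---|---|
| $\hat\beta_2$ | $a+b$ | $h^b+(nh)^{-1/2}$ | $W$ |
| $\hat\beta_3$ | $a+b+c$ | $h^c+(nh)^{-1/2}$ | $W-\mathrm{diag}\{\bar d_j(t_j)\}$ |

In each case let

$$J=\mathrm E(\eta'W^\circ\eta),\qquad \Sigma=\mathrm{var}(\eta'W^\circ\epsilon),\qquad \Omega=J^{-1}\Sigma(J^{-1})'.$$

For the optimality results we use a more specific model.

(e) $p=1$ and $a,b,c>0$. Given $T$, the vectors $\eta\sim N(0,\Gamma)$ and $\epsilon\sim N(0,V)$ are independent, with

$$\Gamma_{jk}=\gamma_x(t_j,t_k)+\sigma_x^2\delta_{jk},\qquad V_{jk}=\gamma_w(t_j,t_k)+\sigma_z^2\delta_{jk}.$$

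Here $\gamma_x,\gamma_w$ are fixed continuous covariance functions, $\sigma_x^2,\sigma_z^2>0$, and $\delta_{jk}$ is the Kronecker delta. Fix a symmetric, strictly positive density $f_0\in\mathcal H^c(R)$. The parameter set $\Theta_n$ consists of all $(\beta,\mu,g,f)$, with $f$ a symmetric density, such that

$$|\beta|\le1,\quad \mu\in\mathcal H^a(R),\quad g\in\mathcal H^b(R),\quad f-f_0\in\mathcal H^c(R),\quad \sup|f-f_0|\le1/\log n.$$

Under (e), write $\mathrm{bias}_n$ and $\mathrm{mse}_n$ for the suprema over $\Theta_n$ of an estimator's absolute bias and mean squared error. Both are unconditional.

For a symmetric matrix function $\Lambda(T)$, put

$$\mathcal I(\Lambda)=\mathrm E_{f_0}\mathrm{tr}\{(\Gamma-\Lambda)\Gamma^{-1}(\Gamma-\Lambda)V^{-1}\}.$$

With $\Lambda_\lambda=\mathrm{diag}\{\lambda(t_j)\}$, define

$$I_0=\mathcal I(0)=\mathrm E_{f_0}\mathrm{tr}(V^{-1}\Gamma),\qquad I_*=\min_{\lambda\in L^2[0,1]}\mathcal I(\Lambda_\lambda).\tag{6}$$

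The eigenvalues of $\Gamma$ and $V$ are bounded above and away from zero, so $\mathcal I(\Lambda)$ is comparable to $\mathrm E\sum_{jk}(\Gamma_{jk}-\Lambda_{jk})^2$. Hence the minimum exists, and $I_*>0$ exactly when $\gamma_x\not\equiv0$. Also $I_*<I_0$, as is seen by taking a small positive constant $\lambda$. We read $1/0$ as $\infty$.

### 4.2. Theorems

Lemma 1 and Theorem 1 concern the estimators of Section 3.2. The remaining results concern all estimators under (e).

**Lemma 1.** *Assume (a)–(c), and also (d) in the case of $\hat\beta_3$. If $n\ge8$ and $nh\ge1$, then, entry by entry,*

$$|\mathrm E S(x,\mu)|\le Ch^s,\qquad \mathrm{var}\,S(x,\mu)\le Ch^{2a}/n,\tag{7}$$

$$|\mathrm ED-J|\le C\varrho,\qquad \mathrm{var}\,D\le C/n,\tag{8}$$

$$\mathrm E\Big|S(x,\epsilon)-\frac1n\sum_i\eta_i'W_i^\circ\epsilon_i\Big|^2\le C(h^b+\varrho)^2/n,\tag{9}$$

*where $C$ depends only on $m,p,\nu,a,b,c$ and $R$.*

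**Theorem 1.** *Let $\hat\beta$ be $\hat\beta_3$ under (a)–(d), or $\hat\beta_2$ under (a)–(c) with $b>0$. Suppose that $\|J^{-1}\|\le R$, $h\to0$ and $nh\to\infty$. Then*

$$\mathrm E(\hat\beta\mid\mathcal X)-\beta=O_p(h^s+n^{-1/2}h^a),\qquad \mathrm{var}(\hat\beta\mid\mathcal X)=O_p(n^{-1}).\tag{10}$$

*If $b>0$, then $\mathrm{var}(\hat\beta\mid\mathcal X)=n^{-1}\Omega+o_p(n^{-1})$. The order terms are uniform over all distributions satisfying the conditions. If $a,b>0$ and $nh^{2s}\to0$, then $n^{1/2}(\hat\beta-\beta)\to N(0,\Omega)$ in distribution.*

For $\hat\beta_2$ with $W=V^{-1}$ and $a=b=\nu$, this recovers the leading bias and the variance in Theorem 3 of Moyeed & Diggle. It holds for every $\nu$, replaces $nh^2\to\infty$ by $nh\to\infty$, and improves their second bias term by a factor $h^{1/2}$. This part is the longitudinal counterpart of the result of Donald & Newey (1994).

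The main gain is for $\hat\beta_3$, whose leading bias is $O(h^{3\nu})$ when $a=b=c=\nu$. If $p=1$ and $W$ is the matrix of ones, then $J=m(m-1)\mathrm E(\eta_1\eta_2)$. The condition on $J$ then asks only for non-zero serial correlation. Taking $a=b=0$, $c>1/2$ and $h\asymp n^{-1/(2c)}$ gives

$$\hat\beta_3-\beta=O_p(n^{-1/2})\quad\text{uniformly over all measurable }\mu,g\text{ bounded by }R.$$

This estimator uses no knowledge of $f$ or of either covariance structure.

We next show that these gains cannot be improved. Bounding variance under a constraint on bias is the viewpoint of Low (1995) and Derumigny & Schmidt-Hieber (2023). Our priors are mixtures of randomly signed bumps, as in Robins *et al.* (2009).

**Lemma 2.** *Assume (e). Let $(s,I)$ be $(a+b,I_*)$ or $(a+b+c,0)$, and let $\varepsilon>0$. There is $\kappa_0>0$ such that, for all large $n$, there are finitely supported priors $\Pi_\theta$ on $\Theta_n$, $0\le\theta\le\kappa_0n^{-s}$, with the following properties. Under $\Pi_\theta$, $\beta=\theta$. The marginal density of the data is continuously differentiable in $\theta$, with Fisher information at most $n(I+\varepsilon)$.*

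**Theorem 2.** *Assume (e), and consider any sequence of estimators of $\beta$.*

(i) *If $\mathrm{bias}_n\to0$, then $\liminf n\,\mathrm{mse}_n\ge1/I_0$.*

(ii) *If $\mathrm{bias}_n=o(n^{-(a+b)})$, then $\liminf n\,\mathrm{mse}_n\ge1/I_*$.*

(iii) *If $\mathrm{bias}_n=o(n^{-(a+b+c)})$, then $n\,\mathrm{mse}_n\to\infty$.*

**Theorem 3.** *Assume (e). Let $(s,I)$ be $(a+b,I_0)$, or let it be $(a+b+c,I_*)$ with $\gamma_x\not\equiv0$. If $s>1/2$, then for every $\varepsilon>0$ there is a sequence of estimators with*

$$\mathrm{bias}_n=O(n^{-s}),\qquad \limsup n\,\mathrm{mse}_n\le1/I+\varepsilon.$$

*If $s=1/2$, there is one with $\mathrm{mse}_n=O(n^{-1})$.*

Together these theorems determine the trade-off. For $\alpha>1/2$, the infimum of $\limsup n\,\mathrm{mse}_n$ over estimators with $\mathrm{bias}_n=O(n^{-\alpha})$ is

$$1/I_0\ \ (\alpha\le a+b),\qquad 1/I_*\ \ (a+b<\alpha\le a+b+c),\qquad \infty\ \ (\alpha>a+b+c).$$

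In the case $\gamma_x\equiv0$ and $a=b=\nu$ considered by Moyeed & Diggle, the least bias of a root-$n$ estimator is therefore of order $n^{-2\nu}$. Their condition $nh^2\to\infty$ keeps $h^{2\nu}$ above $n^{-\nu}$. Under (e), an uncorrelated covariate is the only case in which $n^{-2\nu}$ cannot be beaten.

**Corollary.** *Assume (e), and let $\mathcal R_n$ be the infimum of $\mathrm{mse}_n$ over all estimators. Then*

$$n\mathcal R_n\to\begin{cases}1/I_0&(a+b>1/2),\\ 1/I_*&(a+b<1/2<a+b+c),\\ \infty&(a+b+c<1/2).\end{cases}$$

*Moreover, $\mathcal R_n=O(n^{-1})$ if and only if either $a+b\ge1/2$, or $\gamma_x\not\equiv0$ and $a+b+c\ge1/2$.*

The idea that robustness restricts the usable estimating functions, and so defines a larger optimal variance, appears for independent data in Young & Shah (2024b). Here $1/I_*$ is a bound for every estimator.

### 4.3. Numerical Results

Suppose that $\Gamma$ and $V$ have unit diagonals and constant off-diagonal entries $\rho_x$ and $\rho$. A constant $\lambda$ then satisfies the first-order condition (18) below, and the optimal weight matrix has zero diagonal and equal off-diagonal entries. Evaluating $J^2/\Sigma$ for this matrix gives

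$$I_*=\frac{m^2(m-1)\rho_x^2}{(m-1)\{1+(m-1)\rho_x\}\{1+(m-1)\rho\}+(1-\rho_x)(1-\rho)},$$

whereas

$$I_0=\frac{1+(m-1)\rho_x}{1+(m-1)\rho}+(m-1)\frac{1-\rho_x}{1-\rho}.$$

TABLE 1. *Values of $I_*/I_0$ for $m=10$*

| | $\rho_x=0.2$ | $\rho_x=0.5$ | $\rho_x=0.8$ | $\rho_x=0.95$ |
|---|---|---|---|---|
| $\rho=0$ | 0.138 | 0.450 | 0.778 | 0.944 |
| $\rho=0.2$ | 0.051 | 0.213 | 0.538 | 0.849 |
| $\rho=0.8$ | 0.005 | 0.024 | 0.095 | 0.338 |

The extra order of bias costs little when the covariate is much more strongly correlated than the errors. In the opposite case it costs a great deal, and Theorem 2 shows that no estimator avoids this.

## 5. Discussion

When the covariate is serially correlated, smoothness of the visit design can substitute for smoothness of the trends. This is useful because the design is often under the investigator's control and the trends are not.

Theorem 1 also covers a scalar covariate that is constant within units and independent of the times. With $W=V^{-1}$, the asymptotic variance of $\hat\beta_2$ is $\{n\,\mathrm{var}(x)\,\mathrm E(\mathbf 1'V^{-1}\mathbf 1)\}^{-1}$. This is consistent with the growth of variance with error correlation in Tables 3 and 4 of Moyeed & Diggle.

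The results have several limitations. They concern piecewise polynomial smoothers and random times, and (2) requires the mean of a covariate to depend only on its own visit time. The optimality results need the scalar Gaussian model (e). The estimators of Theorem 3 use $\Gamma$, $V$ and $f_0$ to choose a weight matrix and a truncation level. We have not found the minimax rate when $a+b+c<1/2$, or the minimax constant on the boundaries $a+b=1/2$ and $a+b+c=1/2$. Nor do we treat data-based choice of $h$.

## Appendix: Proofs of Theorems

**Preliminary bounds.** Let $\mathcal T$ denote all the visit times and $\|\cdot\|_k$ the $L^k$ norm. For a scalar variable $v$, put

$$[v]=\max_j\operatorname{ess\,sup}\mathrm E(v_{ij}^4\mid T_i)^{1/4}.$$

Fix a unit $i$, a visit $j$, a fold $\mathcal F$ not containing $i$, and a unit $l\in\mathcal F$. Let $P$ be the projection matrix of the fit on $\mathcal F\cup\{i\}$, so that the residual is $v^*_{ij}=v_{ij}-\sum_{l'}P_{il'}v_{l'j}$. Entries of $P$ linking different bins vanish.

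For a bin $B$, let $N_B$ count the $t_{l'j}\in B$ with $l'\in\mathcal F\setminus\{l\}$. Cut $B$ into $2\nu-1$ equal intervals, and let $M_B$ be the least of the corresponding counts in the $\nu$ odd-numbered intervals. The counted points contain $M_B$ disjoint $\nu$-tuples of separated points. Lagrange interpolation at each tuple gives

$$M_B\sup_B\pi^2\le C\sum\pi(t_{l'j})^2$$

for all polynomials $\pi$ of degree below $\nu$. So if $M_B\ge1$, any least squares fit on $B$ that includes these points is unique. By the Cauchy–Schwarz inequality, its value anywhere in $B$ is a combination of the responses with coefficients at most $C/M_B$ in modulus. Since entries of a projection are at most 1, in all cases

$$|P_{il'}|\le C/(1+M_B)\qquad(t_{ij},t_{l'j}\in B).\tag{11}$$

Each count is binomial with $n/4-1$ trials and success probability between $h/C$ and $Ch$. A binomial variable $Y$ with $N$ trials and success probability $\pi_0$ satisfies $\mathrm E(1+Y)^{-k}\le k!/(N\pi_0)^k$. Hence, for each positive integer $k$,

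$$\mathrm E(1+M_B)^{-k}\le C_k(nh)^{-k},\qquad \mathrm E(1+N_B)^k\le C_k(nh)^k.\tag{12}$$

Write $\Xi$ for any non-negative function of $\mathcal T$ whose moments of each order, given $(T_i,T_l)$, are bounded by constants. Sums and products of such functions have the same property. By (11) and (12), $P_{ii}\le\Xi/(nh)$ and $\sum_{l'}|P_{il'}|\le\Xi$. Therefore

$$\mathrm E\{(v_{ij}^*)^4\mid\mathcal T\}^{1/4}\le\Xi[v],\qquad |v^*_{ij}|\le\Xi h^{\alpha}\quad\text{if }v=v(t)\in\mathcal H^\alpha(C),\ \alpha\le\nu.\tag{13}$$

The second bound holds because such a $v$ is within $Ch^\alpha$ of a piecewise polynomial, whose residual is zero.

Now delete unit $l$ from the fit. The residual changes only if $t_{lj}$ lies in the bin $B$ of $t_{ij}$. If $M_B\ge1$, the change is $\pm P_{il}\{v_{lj}-\hat\pi(t_{lj})\}$, where $\hat\pi$ is the fit without $l$. Its modulus is thus at most

$$\frac C{1+M_B}\Big(|v_{lj}|+\frac1{1+M_B}\sum_{l'\ne l:\ t_{l'j}\in B}|v_{l'j}|\Big).$$

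This bound also holds when $M_B=0$, again because entries of a projection are at most 1. Consequently

$$\mathrm E(\text{change}^4\mid\mathcal T)^{1/4}\le\Xi[v](nh)^{-1}1\{t_{lj}\in B\}.\tag{14}$$

**Proof of Lemma 1.** We work with one component of each covariate. It suffices to treat the average $S_0(u,v)$ of $Z_i=u_i^{[1]\prime}\tilde W_iv_i^{[2]}$ over a single fold $\mathcal F_0$, since $S$ is the mean of four such averages. Call the other folds $\mathcal F_1,\mathcal F_2,\mathcal F_3$, in cyclic order. By (13), the entries of $\tilde W_i$ are bounded by $\Xi$.

*Step 1: means.* By (2), $\mathrm ES(x,\mu)=\mathrm ES(g,\mu)$. Put

$$\bar g(t)=\mathrm E(g^{[1]}_{ij}\mid t_{ij}=t),\qquad \bar\mu(t)=\mathrm E(\mu^{[2]}_{ij}\mid t_{ij}=t).$$

By (13), $|\bar g|\le Ch^b$ and $|\bar\mu|\le Ch^a$. Given $T_i$, residuals computed from different folds are independent. For $\hat\beta_2$ this already gives $|\mathrm EZ_i|\le Ch^{a+b}$.

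For $\hat\beta_3$, note that the times $t_{lj}$, $l\in\mathcal F_1\cup\{i\}$, are exchangeable, and that their residuals are orthogonal to every piecewise polynomial $\pi$. Therefore

$$\int\bar g(t)\pi(t)f_1(t)\,dt=0.\tag{15}$$

An off-diagonal term of $\mathrm EZ_i$ equals

$$\int W_{jk}(T)q(T)\,\bar g(t_j)\bar\mu(t_k)\prod_{k'} f_1(t_{k'})\,dT.$$

With the other coordinates fixed, $W_{jk}q$ is within $Ch^c$ of a piecewise polynomial in $t_j$. Integrating first over $t_j$ and using (15) bounds the term by $Ch^{a+b+c}$.

A diagonal term equals $\mathrm E\{\mathrm E(d^{[3]}_{ij}\mid t_{ij})\,\bar g(t_{ij})\bar\mu(t_{ij})\}$. Conditioning on the $j$th times of $\mathcal F_3\cup\{i\}$ replaces each $d_{lj}$ by $\bar d_j(t_{lj})$. By (d),

$$\bar d_j(t_j)=\int W_{jj}\,q\prod_{k\ne j}f_1(t_k)\,dt_k$$

belongs to $\mathcal H^c(C)$. So (13) gives $|\mathrm E(d^{[3]}_{ij}\mid t_{ij})|\le Ch^c$, and this term is also $O(h^{a+b+c})$. The first part of (7) follows. The same argument shows that $\mathrm ES(g,g)$ is $O(h^{2b})$ for $\hat\beta_2$ and $O(h^{2b+c})$ for $\hat\beta_3$.

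*Step 2: variances.* We claim that

$$\mathrm{var}\,S_0(u,v)\le C[u]^2[v]^2/n.\tag{16}$$

Given $\mathcal F_1,\mathcal F_2,\mathcal F_3$, the $Z_i$ are independent and identically distributed, with conditional mean $\bar Z$, say. By (13), the expected conditional variance of $S_0$ is at most $4\mathrm EZ_i^2/n\le C[u]^2[v]^2/n$.

Let $Z_{i,-l}$ and $\bar Z_{-l}$ be the values obtained by deleting a unit $l$ of those three folds. Then $Z_i=Z_{i,-l}$ unless $t_{ij}$ and $t_{lj}$ share a bin for some $j$. This event has conditional probability at most $Ch$. Since $Z_i$ is affine in the residuals from any one fold, (13) and (14) give

$$\mathrm E(Z_i-Z_{i,-l})^2\le C[u]^2[v]^2h(nh)^{-2}.$$

By the conditional Cauchy–Schwarz inequality,

$$\mathrm E(\bar Z-\bar Z_{-l})^2\le Ch\,\mathrm E(Z_i-Z_{i,-l})^2\le C[u]^2[v]^2n^{-2}.$$

The inequality of Efron & Stein (1981), $\mathrm{var}\,\bar Z\le\sum_l\mathrm E(\bar Z-\bar Z_{-l})^2$, now proves (16).

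Taking $u=v=x$ bounds $\mathrm{var}\,D$. Taking $u=x$ and $v=\mu-\pi$, where $\pi$ is a piecewise polynomial within $Ch^a$ of $\mu$, completes (7).

*Step 3: the mean of $D$.* Given $\mathcal T$, the $\eta_{lj}$ for different $l$ are independent with mean zero, and $\sum_lP_{il}^2=P_{ii}$. So the conditional fourth moment of $\sum_lP_{il}\eta_{lj}$ is at most $CP_{ii}^2$. The same is true of $\sum_lP_{il}\{d_{lj}-\bar d_j(t_{lj})\}$, given the $j$th times. Together with (13), this yields

$$\|\eta^{[k]}_{ij}-\eta_{ij}\|_4\le C(nh)^{-1/2},\qquad \|x^{[k]}_{ij}-\eta_{ij}\|_4\le C(h^b+\varrho),\qquad \|\tilde W_i-W_i^\circ\|_4\le C\varrho.\tag{17}$$

Hence $\mathrm ES(\eta,\eta)=J+O(\varrho)$ by Hölder's inequality. The terms $S(g,\eta)$ and $S(\eta,g)$ have mean zero, and $\mathrm ES(g,g)=O(\varrho)$ by Step 1. This proves (8).

*Step 4: linearisation.* Put $\psi_i=\tilde W_i'x_i^{[1]}$, $\psi_i^\circ=(W_i^\circ)'\eta_i$ and $\Delta_i=\psi_i-\psi_i^\circ$. By (17), $\|\Delta_{ik}\|_2\le C(h^b+\varrho)$. Let $P$ now refer to the fit for visit $k$ on $\mathcal F_2\cup\{i\}$. Then

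$$\frac n4S_0(x,\epsilon)=\sum_{i\in\mathcal F_0}\sum_k(1-P_{ii})\psi_{ik}\epsilon_{ik}-\sum_{l\in\mathcal F_2}\sum_k\Big(\sum_{i\in\mathcal F_0}P_{il}\psi_{ik}\Big)\epsilon_{lk}.$$

Given $\mathcal X$, the error vectors are independent and centred, with bounded covariance matrices. It is therefore enough to bound both $(1-P_{ii})\psi_{ik}-\psi_{ik}^\circ$ and $\sum_iP_{il}\psi_{ik}$ by $C(h^b+\varrho)$ in $L^2$. The first bound follows from that for $\Delta_{ik}$ and from $\|P_{ii}\|_4\le C/(nh)$.

For the second, the $\psi_i^\circ$ are independent and centred given $\mathcal T$, so

$$\mathrm E\Big(\sum_iP_{il}\psi^\circ_{ik}\Big)^2\le C\sum_i\mathrm EP_{il}^2\le C/(nh).$$

The $\Delta_i$ do not involve $\mathcal F_2$. Splitting according to the bin of $t_{lk}$ and using (11) and (12),

$$\mathrm E\Big(\sum_iP_{il}\Delta_{ik}\Big)^2\le\frac{Ch}{(nh)^2}\sum_B\mathrm E\Big(\sum_i1\{t_{ik}\in B\}|\Delta_{ik}|\Big)^2.$$

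Given $\mathcal F_1$ and $\mathcal F_3$, the terms of the inner sum are independent and identically distributed. By the Cauchy–Schwarz inequality, the last expectation is at most $C(n+n^2h)\mathrm E(1\{t_{ik}\in B\}\Delta_{ik}^2)$. The whole expression is thus at most $C\,\mathrm E\Delta_{ik}^2$, and (9) follows. ∎

**Proof of Theorem 1.** Since $\varrho\to0$, (8) gives $D=J+o_p(1)$. By (5), the conditional bias is $D^{-1}S(x,\mu)$, which is bounded by (7). The conditional variance is

$$D^{-1}\mathrm E\{S(x,\epsilon)S(x,\epsilon)'\mid\mathcal X\}(D^{-1})',$$

which is $O_p(n^{-1})$ by (9).

If $b>0$, the right side of (9) is $o(n^{-1})$. The middle factor above is then

$$n^{-2}\sum_i\mathrm{var}(\eta_i'W_i^\circ\epsilon_i\mid T_i,X_i)+o_p(n^{-1}).$$

This equals $n^{-1}\Sigma+o_p(n^{-1})$ by (b) and Chebyshev's inequality. All these bounds are uniform. Under the final conditions $S(x,\mu)=o_p(n^{-1/2})$, and the central limit theorem applies. ∎

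**Proof of Lemma 2.** Call $(s,I)=(a+b,I_*)$ case A, and $(s,I)=(a+b+c,0)$ case B. In case A, choose a continuous $\lambda$ with $\mathcal I(\Lambda_\lambda)<I_*+\varepsilon/4$. In case B, put $\lambda(t)=\gamma_x(t,t)+\sigma_x^2$. Constants $C$ may depend on the model and on $\lambda$, but not on $n$, $\theta$, or the quantities $\phi,\varepsilon_1,L,\kappa$ introduced below.

*Step 1: the priors.* Take an infinitely differentiable $\phi$ with compact support in $(0,1)$, such that $|\phi|\le1$, $\int\phi=0$, and $\phi^2=1$ outside a set of measure $\varepsilon_1$. Divide $[0,1]$ into $K=Ln$ equal cells, where $L$ is an integer.

Let $u(t)$ be the cell containing $t$, and let $\varphi$ equal a rescaled copy of $\phi$ on each cell. Let $\lambda_u$ be the value of $\lambda$ at the centre of cell $u$. For a unit, write $u_j=u(t_j)$ and $\varphi_j=\varphi(t_j)$, and let $T^*$ be the centre of the product of cells containing $T$. Put

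$$A_1=\kappa K^{-\min(a,b)},\qquad A_2=\kappa K^{-\max(a,b)},$$

with $\delta=0$ in case A and $\delta=\kappa K^{-c}$ in case B.

Attach signs $(\xi_u,\zeta_u,\omega_u)\in\{-1,1\}^3$ to each cell, independently across cells, with probabilities

$$\frac18\Big\{1-\frac{\theta}{A_1A_2}\,\zeta_u\Big(\lambda_u\xi_u+\frac{\omega_u}\delta\Big)\Big\}.$$

The term $\omega_u/\delta$ is omitted in case A. These probabilities are positive for $0\le\theta\le\kappa_0n^{-s}$ if $\kappa_0$ is small enough. The $\xi_u$ and $\omega_u$ are independent and symmetric.

Set $\beta=\theta$. If $b\le a$, set

$$g(t)=A_1\xi_{u(t)}\varphi(t),\qquad \mu(t)=A_2\zeta_{u(t)}\varphi(t).$$

Otherwise exchange these definitions of $g$ and $\mu$. Finally, set $f=f_0(1+\delta\chi)$, where

$$\chi(T)=\frac{f_0(T^*)}{f_0(T)}\sum_{j\ne k}\Gamma_{jk}(T^*)\,\xi_{u_j}\omega_{u_k}\varphi_j\varphi_k\prod_{l\ne j,k}\varphi_l^2 .$$

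The function $f-f_0$ is symmetric. On each product of cells it is a smooth bump with integral zero. By scaling, all these parameter values lie in $\Theta_n$ for large $n$, provided that $\kappa$ is small enough in terms of $\phi$.

*Step 2: components.* The distribution of the cell labels $u(t_{ij})$ depends on neither $\theta$ nor the signs. Link two units if they visit a common cell. Given the labels, different connected components involve different signs and so are independent. The total information is therefore the expected sum of their conditional informations.

Consider a component with $r$ units, and put $e_i=y_i-\theta x_i$. Let $Q_\theta$ be its conditional distribution when $f=f_0$, $g=\mu=0$ and $\beta=\theta$. Its density with respect to $Q_\theta$ is $\mathrm E_\theta G$, where $\mathrm E_\theta$ averages over the signs and

$$G=\prod_i\{1+\delta\chi(T_i)\}\exp\big(g_i'\Gamma_i^{-1}x_i-\tfrac12g_i'\Gamma_i^{-1}g_i+\mu_i'V_i^{-1}e_i-\tfrac12\mu_i'V_i^{-1}\mu_i\big).$$

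Let $\mathrm E^u$ be the same average, except that the three signs of cell $u$ are independent and symmetric. Put

$$F_u=\mathrm E^u(G\zeta_u\xi_u),\qquad F_u^*=\delta^{-1}\mathrm E^u(G\zeta_u\omega_u),$$

with $F_u^*=0$ in case A. The score of the component is

$$\frac1{\mathrm E_\theta G}\Big[\mathrm E_\theta\Big\{G\sum_ix_i'V_i^{-1}(e_i-\mu_i)\Big\}-\sum_u\frac{\lambda_uF_u+F_u^*}{A_1A_2}\Big],$$

where $u$ runs over the at most $mr$ cells visited.

Regard $G$ as a function of $(A_1,A_2,\delta)$ near zero, holding the sign probabilities fixed. Then $G$, $1/G$ and the derivatives of $G$ up to order four are all bounded by an envelope of the form

$$\mathcal E=C^r\exp\Big\{C\sum_i(|x_i|+|e_i|)\Big\}.$$

Any fixed power of $\mathcal E$ has $Q_\theta$-expectation at most $C^r$.

Three observations control $F_u$ and $F_u^*$.

1. Both vanish at $A_2=0$, because $G$ is then free of $\zeta_u$.
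2. Both are unchanged when $(A_1,A_2)$ is replaced by $(-A_1,-A_2)$. Indeed, reversing every sign preserves the sign distribution and $\chi$, and reverses $g$ and $\mu$.
3. The expectation $\mathrm E^u(G\zeta_u\omega_u)$ vanishes at $\delta=0$. So $F_u^*$ is an average of its $\delta$-derivative, and the derivatives of $F_u^*$ in $(A_1,A_2)$ up to order three are $O(\mathcal E)$.

Since $A_2\le A_1$, Taylor's theorem gives, for $F=F_u$ or $F_u^*$,

$$\frac F{A_1A_2}=\partial_1\partial_2F+\frac{A_2}{2A_1}\partial_2^2F+O(A_1\mathcal E).$$

The derivatives here are with respect to $A_1$ and $A_2$, evaluated at $A_1=A_2=0$. In particular, a component with $r$ units has information at most $C^r$.

*Step 3: a single unit in distinct cells.* Let $(z^{(1)},z^{(2)})$ be $(\Gamma^{-1}x,V^{-1}e)$ if $b\le a$, and the reverse pair otherwise. Put

$$\ell_1=\sum_j\xi_{u_j}\varphi_jz^{(1)}_j,\qquad \ell_2=\sum_j\zeta_{u_j}\varphi_jz^{(2)}_j.$$

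At $A_1=A_2=0$,

$$\partial_1\partial_2G=(1+\delta\chi)\ell_1\ell_2,\qquad \partial_2^2G=(1+\delta\chi)\ell_3,$$

where $\ell_3$ is a quadratic form in the $\zeta_{u_j}$ that involves no other signs.

Define a symmetric matrix $\Lambda$ with diagonal entries $\Lambda_{kk}=\lambda_{u_k}\varphi_k^2$. Its off-diagonal entries are zero in case A, and in case B they are

$$\Lambda_{jk}=\frac{f_0(T^*)}{f_0(T)}\Gamma_{jk}(T^*)\prod_l\varphi_l^2.$$

For $u=u_k$, matching signs gives

$$\mathrm E^u(\zeta_u\xi_u\ell_1\ell_2)=\varphi_k^2z_k^{(1)}z_k^{(2)},\qquad \mathrm E^u(\zeta_u\xi_u\ell_3)=0,$$

and, in case B,

$$\mathrm E^u(\zeta_u\omega_u\chi\ell_1\ell_2)=\sum_{j\ne k}\Lambda_{jk}z^{(1)}_jz^{(2)}_k .$$

The remaining term in case B, $\mathrm E^u(\zeta_u\omega_u\chi\ell_3)$, is a combination of the quantities

$$\mathrm E_\theta(\xi_{u_j}\zeta_{u_j})=-\theta\lambda_{u_j}/(A_1A_2)=O(\delta),$$

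with coefficients $O(\mathcal E)$. The contributions of $\delta\chi$ to the derivatives of $F_u$ are also $O(\delta\mathcal E)$, and $G=1+O\{(A_1+\delta)\mathcal E\}$. Hence the score is

$$(\Gamma^{-1}x)'(\Gamma-\Lambda)V^{-1}e+O\{(A_1+\delta)\mathcal E\}.$$

Under $Q_\theta$, given $T$, the vectors $x$ and $e$ are independent, $N(0,\Gamma)$ and $N(0,V)$. The information of such a unit is therefore the conditional mean, given its labels, of

$$\mathrm{tr}\{(\Gamma-\Lambda)\Gamma^{-1}(\Gamma-\Lambda)V^{-1}\},$$

plus a term that is uniformly $o(1)$. These units contribute at most $n\{\mathcal I(\Lambda)+o(1)\}$ in total.

All the $\varphi_l^2$ equal 1 outside an event of probability at most $C\varepsilon_1$. Where they do, $\Lambda$ converges uniformly to $\Lambda_\lambda$ in case A and to $\Gamma$ in case B. Thus

$$\mathcal I(\Lambda)\le I+\varepsilon/4+C\varepsilon_1+o(1).$$

*Step 4: other components.* The expected number of units that visit some cell twice is $O(n/K)=O(1)$. There are $r^{r-2}$ trees on $r$ given units. Removing leaves one at a time shows that all the links of a given tree are present with probability at most $(C/K)^{r-1}$. For large $L$, components with $r\ge2$ therefore contribute at most

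$$\sum_{r\ge2}C^r\binom nr r^{r-2}(C/K)^{r-1}\le Cn/L.$$

Choosing $\varepsilon_1$ small, $L$ large, and then $\kappa$ and $\kappa_0$ small completes the proof. ∎

**Proof of Theorem 2.** Let $\tilde\beta$ have finite $\mathrm{mse}_n$. Let $p_\theta$ be the marginal density in Lemma 2, and put $\theta_n=\kappa_0n^{-s}$. As $p_\theta$ is a finite mixture of Gaussian regression densities with weights polynomial in $\theta$, its derivative $\dot p_\theta$ integrates to zero. By Fubini's theorem and the Cauchy–Schwarz inequality,

$$\theta_n-2\,\mathrm{bias}_n\le\int\tilde\beta\,(p_{\theta_n}-p_0)=\int_0^{\theta_n}\!\!\int(\tilde\beta-\theta)\dot p_\theta\,d\theta\le\theta_n\{n(I+\varepsilon)\,\mathrm{mse}_n\}^{1/2}.$$

If $\mathrm{bias}_n=o(n^{-s})$, then $\liminf n\,\mathrm{mse}_n\ge1/(I+\varepsilon)$. Letting $\varepsilon\to0$ proves (ii) and (iii).

For (i), apply the same inequality to the family $g=\mu=0$, $f=f_0$, $\beta=\theta\in[0,1]$, whose information is $nI_0$. Each argument also applies along any subsequence. ∎

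**Proof of Theorem 3.** Take $\nu\ge\max(a,b,c)$. For large $n$, conditions (a)–(d) on the distribution hold throughout $\Theta_n$ with a common constant.

*Step 1: the weights.* When $I=I_0$, use the statistics of $\hat\beta_2$ with $W=V^{-1}$. Then $J=\Sigma=I_0$ at $f_0$.

When $I=I_*$, let $\lambda$ attain the minimum in (6), and put

$$W_*=\Gamma^{-1}(\Gamma-\Lambda_\lambda)V^{-1}.$$

The first-order condition for the minimum is

$$\mathrm E_{f_0}\mathrm{tr}(\Lambda_\ell W_*)=0\qquad\text{for all }\ell\in L^2[0,1].\tag{18}$$

By symmetry among the visits, this says that $\mathrm E\{(W_*)_{jj}\mid t_j\}=0$, so $W_*^\circ=W_*$. Using (18) with $\ell=\lambda$, we find at $f_0$ that

$$J=\mathrm E\,\mathrm{tr}(W_*\Gamma)=I_*,\qquad \Sigma=\mathrm E\,\mathrm{tr}(W_*VW_*'\Gamma)=I_*.$$

Both $J$ and $\Sigma$ are continuous in $W\in L^2(f_0)$. So there is a $W$ with polynomial entries for which $J>0$ and $\Sigma/J^2<1/I_*+\varepsilon/2$ at $f_0$. Use the statistics of $\hat\beta_3$ with this $W$.

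In either case, let $J_0,\Sigma_0$ denote the values at $f_0$. Uniformly over $\Theta_n$, $J\to J_0$ and $\Sigma\to\Sigma_0$.

*Step 2: the estimator.* We iterate in order to remove the bias caused by a random denominator. Fix integers $k\ge\max(2,2s)$ and $H>2k$, and a constant $L$. Form $H$ disjoint groups of $n_0=4\lfloor n/(4H)\rfloor$ units, and take $h=1/\lfloor n_0/L\rfloor$. Let $N_l$ and $D_l$ be $S(x,y)$ and $S(x,x)$ computed in group $l$, and put $U_l=N_l-\beta D_l$.

By Lemma 1, uniformly over $\Theta_n$,

$$|\mathrm EU_l|=O(n^{-s}),\qquad \{n_0\mathrm{var}(U_l)\}^{1/2}\le\Sigma_0^{1/2}+CL^{-1/2}+o(1),$$

$$|\mathrm ED_l-J_0|\le CL^{-1/2}+o(1),\qquad \mathrm{var}(D_l)=O(n^{-1}),$$

where $C$ does not depend on $L$ or $H$. Take $L$ large enough that $\mathrm ED_l\ge3J_0/4$ eventually. Put $\hat J_l=\max(D_{2l-1},J_0/2)$, so that

$$|\hat J_l-\mathrm ED_1|\le|D_{2l-1}-\mathrm ED_1|.$$

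Starting from $\beta_0=0$, define

$$\beta_l=\beta_{l-1}+\hat J_l^{-1}(N_{2l}-D_{2l}\beta_{l-1})\qquad(l=1,\dots,k).$$

In the last step, replace $N_{2k}$, $D_{2k}$ and hence $U_{2k}$ by their averages over groups $2k,\dots,H$. The estimator is $\beta_k$.

*Step 3: its moments.* The errors $e_l=\beta_l-\beta$ satisfy

$$e_l=(1-D_{2l}/\hat J_l)e_{l-1}+U_{2l}/\hat J_l.$$

Here $e_{l-1}$, $\hat J_l$ and $(D_{2l},U_{2l})$ are independent, and $\|1-D_{2l}/\hat J_l\|_2=O(n^{-1/2})$. Thus

$$|\mathrm Ee_l|\le O(n^{-1/2})|\mathrm Ee_{l-1}|+O(n^{-s}).$$

Since $|e_0|\le1$ and $k\ge2s$, this gives $|\mathrm Ee_k|=O(n^{-s})$.

For $s\ge1/2$, the same recursion gives $\|e_l\|_2=O(n^{-1/2})$ for every $l\ge1$, which settles the case $s=1/2$. It also gives

$$\|e_k\|_2\le\|U_{2k}\|_2\|\hat J_k^{-1}\|_2+O(n^{-1}),\qquad \|\hat J_k^{-1}\|_2\le1/\mathrm ED_1+O(n^{-1/2}).$$

If $s>1/2$, then $n(\mathrm EU_{2k})^2\to0$, and so

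$$\limsup n\,\mathrm{mse}_n\le\frac H{H-2k+1}\Big(\frac{\Sigma_0^{1/2}+CL^{-1/2}}{J_0-CL^{-1/2}}\Big)^2 .$$

This is at most $1/I+\varepsilon$ when $H$ and $L$ are large. ∎

**Proof of the Corollary.** The upper bounds follow from Theorem 3 on letting $\varepsilon\to0$.

For the lower bounds, suppose that $n\,\mathrm{mse}_n$ is bounded along a subsequence. Then $\mathrm{bias}_n=O(n^{-1/2})$ along it, so part (i) of Theorem 2 applies. Part (ii) applies if $a+b<1/2$, and part (iii) gives a contradiction if $a+b+c<1/2$. The final assertion follows from these bounds and Theorem 3, since $I_*=0$ exactly when $\gamma_x\equiv0$. ∎
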